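# The Price of Modular Policies in Hierarchies of Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchies of reward machines (HRMs) let reward machines call each other, so that one policy per machine can serve every call. We determine what this reuse costs in expected completion time. We assume that the HRM ignores steps without events, and that the environment is *reversible*: any move can be made or undone in one such step. For HRMs of height $h$, the worst-case ratio between the best policy that sees only the top $k$ states of the stack and an optimal policy is exactly $2^{\lceil h/k\rceil}-1$. A form of recursive optimality attains this ratio. The lower bound holds even for randomized, jointly optimized policies that receive bounded hints from their callers, and it uses environments of size doubly exponential in $\mathrm{poly}(h)$. In contrast, if each call stores one location, then policies that know nothing about their callers achieve ratio $2h-1$. No amount of memory improves on this for such policies.

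## 1. Introduction

Dietterich (2000) proposed giving up some optimality in exchange for reuse: a subtask that is solved without regard to its context can be solved once and shared. Reward machines (RMs; Toro Icarte et al., 2018; 2022) describe tasks by finite-state machines over high-level events. Furelos-Blanco et al. (2023) let RMs call each other, forming *hierarchies of RMs* (HRMs), and showed that an HRM can be exponentially smaller than an equivalent flat RM.

Their algorithm keeps the policies small as well, because its decisions do not depend on the call stack. The resulting policies need not be globally optimal, and the authors list global optimality as future work. It has long been known that such policies can be suboptimal. However, we know of no tight bound on how the loss grows with the height of the hierarchy, or on how much of it better training could remove.

We answer both questions for expected completion time in *reversible* environments, where the agent can make or undo any move without triggering the HRM. Our *contributions* are the following:

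1. Determine the *price of ignoring the stack* (Section 4). For height $h$, the best policy that sees the top $k$ stack states has worst-case ratio exactly $2^{\lceil h/k\rceil}-1$. The policies of Furelos-Blanco et al. have $k=1$. Hence no training method or reward shaping for their architecture can guarantee a ratio below $2^h-1$. The lower bound is our main result, and it survives keeping any fixed number of versions of each policy.

2. Determine the *price of reuse itself* (Section 5). Policies that ignore their callers, but may have memory, have worst-case ratio exactly $2h-1$. One stored location per call suffices.

3. Explain the *size of the hard instances* (Section 5). In deterministic environments with $S$ locations, $O(\log S)$ versions of each policy give ratio $O(h\log S)$. The doubly exponential size in Contribution 1 is therefore necessary against that many versions.

The upper bounds extend to environments in which making or undoing a move takes $\kappa$ expected steps. We prove tightness for $\kappa=1$.

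## 2. Background

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2.

**Environments.** An *environment* has a finite set of $S$ *locations*, finitely many actions, and a finite set of propositions $\mathcal P$. Action $a$ at location $x$ produces a location $x'$ and a *label* $\mathcal L\subseteq\mathcal P$ with probability $p(x',\mathcal L\mid x,a)$. The pairs $(x,\mathcal L)$ are thus the states of a labeled Markov decision process (MDP).

An action is *silent* if it always produces the empty label. Two distinct locations are *adjacent* if some action can lead from one to the other. Let $d$ be the distance in this undirected graph.

**Definition 2.1.** For $\kappa\ge1$, an environment is *$\kappa$-reversible* if, for all adjacent $x$ and $x'$, silent actions can take the agent from $x$ to $x'$ in at most $\kappa$ expected steps. It is *reversible* if $\kappa=1$.

*Example 1.* A *graph world* is a connected undirected graph with a label on each vertex. In one step, the agent either moves silently to a neighbor, or *uses* its current vertex and observes that vertex's label. Graph worlds are deterministic and reversible. If a move succeeds with probability $1/\kappa$ and otherwise does nothing, the world is $\kappa$-reversible. Domains that emit a label whenever the agent steps on an object need not satisfy Definition 2.1.

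**Hierarchies of Reward Machines.** An HRM (Furelos-Blanco et al., 2023) is a finite set of RMs with a designated root and no circular calls. Each RM has an initial state, accepting states, and possibly rejecting states. Accepting and rejecting states have no outgoing edges. An edge from $u$ to $v$ carries a formula over $\mathcal P$ and is of one of two kinds.

- A *plain edge* moves to $v$ when the label satisfies the formula.
- A *call* to an RM $M$ starts when the label satisfies the formula, called its *context*, and also triggers an edge from the initial state of $M$. That edge is taken in the same step. When $M$ accepts, control passes to the *return state* $v$.

A label triggers at most one edge from each state. If it triggers none, nothing changes. An RM without calls has *height* 1. Any other RM is one higher than its highest callee. The height $h$ of the HRM is that of its root. We *assume* that the empty label triggers no edge, as in all the tasks of Furelos-Blanco et al.

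We record the execution as a *word* $\sigma=u_1\cdots u_r$. Here $u_1$ is the current state and $u_2,\dots,u_r$ are the pending return states, whose RMs have strictly increasing heights. We omit the other stack fields of the original formalism, such as past contexts, since they do not affect later transitions.

A label replaces $u_1$ by $wv$, where $v$ is in the same RM as $u_1$ and $w$ is a possibly empty word over lower RMs. Leading accepting states are then deleted. The replacement depends only on $u_1$ and the label. The task is complete when the word is empty. This never happens after a rejecting state is reached.

**Completion Time.** Let $T\le\infty$ be the number of steps until the word is empty. Let $V(x,\sigma)$ be the minimum of $\mathbb E[T]$ over all policies started at location $x$ with word $\sigma$. An *instance* consists of an environment, an HRM with initial root state $u^0$, and a start $x_0$ with $0<V(x_0,u^0)<\infty$. The *ratio* of a policy is $\mathbb E[T]/V(x_0,u^0)$.

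With reward 1 on acceptance, the discounted return is $\gamma^{T-1}$. For deterministic runs, maximizing it is the same as minimizing $T$. In general, $(1-\mathbb E[\gamma^T])/(1-\gamma)\to\mathbb E[T]$ as $\gamma\to1$.

We use one standard fact (Puterman, 1994, Section 7.3). In a finite MDP with nonnegative costs, some deterministic stationary policy minimizes the expected total cost from every state, among all randomized history-dependent policies.

## 3. Formalization of Modular Policies

A policy can be modular because it sees little of the stack, or because it treats all callers alike. We formalize the two properties separately. A *phase* is the part of a run from one change of the word, or from the start, to the next change.

**Definition 3.1.** A *top-$k$ policy with $B$ modes* operates as follows. At the start of each phase, a mode $b\in[B]$ is selected by an arbitrary rule, which may read the whole history and the whole word. Given the past and $b$, the law of the phase depends only on $b$, the current location and label, and the first $k$ states of the word. When $B=1$, we speak of a *top-$k$ policy*.

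Modes represent different versions of a subtask's policy. The rule that selects them may be an all-knowing supervisor.

With fixed Q-functions, the algorithm of Furelos-Blanco et al. (2023) executes a top-1 policy. After each change of hierarchy state, it selects options starting from the current RM state and the context $\top$, without consulting the callers. A policy that maps locations and RM states to actions is also top-1, whatever pseudo-rewards (Dietterich, 2000) were used to train it.

For a given $k$, the *level* of an RM of height $i$, and of its states, is $\lceil i/k\rceil$. A *block* is a nonempty word whose states all have the same level. It has at most $k$ states.

**Definition 3.2.** A *$k$-recursively optimal policy* chooses each action as a function of the location and of the longest block $v$ that is a prefix of the word. These functions are fixed level by level, from the lowest. At each level they minimize, from every location, the expected time to empty $v$, given the choices at lower levels.

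Such a policy exists by the standard fact. To apply it, regard an action, together with the lower-level activity that it triggers, as one transition whose cost is its expected duration. An infinite duration can be represented by a trap state. The resulting policy is top-$k$.

For $k=1$, this is recursive optimality with the RMs as subtasks, each choosing primitive actions. Furelos-Blanco et al. also treat each edge formula as a subtask, to be satisfied as soon as possible. This further restriction can be much more costly.

*Example 2.* Let $M_1$ wait for $a$, then $b$, then $c$. For $i\ge2$, let $M_i$ call $M_{i-1}$ twice. Along a corridor, place $3\cdot2^{h-1}$ objects labeled $a,b,c,a,\dots$ with gaps $g_1=g_2=2$ and $g_{j+1}=g_j+g_{j-1}-1$. The agent starts at the first object.

The nearest object with the next required label is always the next one along the corridor. Heading for it each time completes $M_h$ in $2^{\Omega(2^h)}$ steps. Cycling through the first three objects takes $O(2^h)$ steps.

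**Definition 3.3.** A policy is *reusable* if the following holds whenever a step calls an RM $M$. Given the past, the law of the run until $M$ returns depends only on $M$ and on the location and label produced by that step.

Top-1 policies are reusable. A reusable policy may also remember everything that has happened during the current call.

## 4. Policies That See the Top of the Stack

A subtask may finish far from where its caller wants to be. In a reversible environment the caller can walk back, so the loss is bounded by a function of the height alone. We prove this in Appendix A.2.

**Theorem 1.** *Consider an instance with a $\kappa$-reversible environment and an HRM of height $h$, and let $m=\lceil h/k\rceil$. Every $k$-recursively optimal policy has ratio at most $2(1+\kappa)^{m-1}-1$. For $\kappa=1$, this is $2^m-1$.*

*Example 3.* Let $M_1$ wait for $a_0$ and then $a_1$. For $2\le i\le h$, let $M_i$ call $M_{i-1}$ and then wait for $a_i$. In a corridor, put $\{a_i\}$ at position $(2^i-1)(\ell-1)$ for $0\le i\le h$, and put $\{a_1,\dots,a_h\}$ at position $-\ell$. The agent starts at 0.

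Each RM saves one step by going right, so the 1-recursively optimal policy walks a distance of $(2^h-1)(\ell-1)$. Going left completes the task in $\ell+h+1$ steps. The ratio tends to $2^h-1$ as $\ell\to\infty$.

This example is easy to repair, since a small pseudo-reward for finishing on the left makes the policy optimal. Our main result shows that, in the worst case, no repair improves on Theorem 1.

**Theorem 2.** *Let $h>k\ge1$, $B\ge1$ and $0<\varepsilon<1$. There is an instance, consisting of a graph world with at most $(2B/\varepsilon)^{2^{O(h^3)}}$ locations and an HRM of height $h$, on which every top-$k$ policy with $B$ modes has ratio at least*
$$2^{\lceil h/k\rceil}-1-\varepsilon .$$

The instance is fixed before the policy, so all subtask policies may be optimized jointly with full knowledge of it. Taking $B\ge2/\varepsilon$ gives arbitrarily large instances on which the bound holds with $S^\delta$ modes, where $\delta=2^{-O(h^3)}$.

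The proof is in Appendix B.1. The root repeatedly asks the agent to travel to a nearby target. Before the agent may use the target, the lower RMs make it visit sets $A_1,A_2,\dots$, each of which contains the target. These sets are cosets of codes whose minimum distance doubles from one level to the next.

Seen from any wrong point of $A_{i-1}$, many points of $A_i$ are equally likely to be the target. The agent could try to pass information to the next level through the point at which it stops. We make the candidates so numerous that this does not help.

## 5. Policies with Memory in the Stack

The exponential loss disappears if a caller remembers where it wanted its callee to finish. The callee need not be told.

**Theorem 3.**

*(i) Every instance with a $\kappa$-reversible environment and an HRM of height $h$ has a reusable policy with ratio at most $1+2\kappa(h-1)$. The policy stores at most one location per stack entry. For $\kappa=1$, the ratio is at most $2h-1$.*

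*(ii) For every $h\ge2$ and $\varepsilon>0$, there is an instance with a graph world and an HRM of height $h$ on which every reusable policy has ratio at least $2h-1-\varepsilon$.*

We prove the two parts in Appendices A.3 and B.2. In part (i), each RM follows an optimal plan for its own task and rejoins that plan after each call. Its expected distance from start to finish is then at most its optimal time, even though it actually takes longer. The callers' corrections therefore add up across levels instead of compounding.

Storing a distance scale in place of a location already gives a weaker bound, which we prove in Appendix A.4.

**Theorem 4.** *Every instance with a deterministic $\kappa$-reversible environment on $S\ge2$ locations and an HRM of height $h$ has a top-1 policy with $\lceil\log S\rceil+2$ modes and ratio $O(\kappa h\log S)$.*

Thus, for $k=1$ and $B\ge\lceil\log S\rceil+2$, any graph world with the property in Theorem 2 has $\log S=\Omega(2^h/h)$. For $\varepsilon=1/2$ and a large enough $B=2^{O(h^3)}$, Theorem 2 provides such a world with $\log S=2^{O(h^3)}$.

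## 6. Related Work

**RMs and Stacks.** Toro Icarte et al. (2018; 2022) observe that options derived from RM edges can converge to suboptimal policies. Example 2 quantifies that observation. We borrow the term top-$k$ from Varricchione et al. (2025), who give a sufficient condition for such policies to be optimal in pushdown RMs. Theorems 1 and 2 give the exact worst-case loss for HRMs in reversible environments.

Reusable policies are analogous to the modular strategies that Alur et al. (2006) study for win-or-lose games. Hahn et al. (2022) learn in recursive MDPs by passing the values of a component's exits down from its caller.

**Hierarchical RL.** Dietterich (2000) separates recursive from hierarchical optimality by an example, and introduces pseudo-rewards as a remedy. Wen et al. (2020) bound suboptimality in terms of the quality of a given set of exit-value profiles. Liu and Jing (2026) analyze the loss caused by committing to a subtask until it terminates.

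The closest worst-case analysis is by Zahavy et al. (2020), who bound the discounted reward of local policies that collect $n$ items using one layer of options. Their policies lack knowledge of the environment, and randomization improves their guarantee. Ours know the whole instance, and randomization does not improve the worst case.

**Online Algorithms.** The values $2^n-1$ and $2n-1$ also occur in online metric matching with $n$ requests. There they are the ratios of the greedy algorithm and of the best deterministic algorithm (Kalyanasundaram and Pruhs, 1993; Khuller et al., 1994). Our upper bounds use the same two ideas: a doubling recurrence, and tracking an optimal solution of the known part of the problem. We apply them per level of a hierarchy, with loops, stochastic transitions and any number of calls.

Each trip in our lower bounds is an instance of set chasing (see Bubeck et al., 2022). Tight bounds for memoryless algorithms are known for other server problems (Chiplunkar and Vishwanathan, 2013; Christou et al., 2020). The counting step in Lemma B.1 is the classical distance bound for products of parity-check codes (Elias, 1954). Theorem 4 uses the tree embeddings of Fakcharoenphol et al. (2004).

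## 7. Conclusions and Future Work

In reversible environments, reusing policies across the calls of an HRM of height $h$ costs a worst-case factor of exactly $2h-1$ in completion time. Restricting policies to the current MDP state and RM state raises this factor to exactly $2^h-1$. Within that class, recursive optimality over primitive actions already has the best possible guarantee.

Our results concern what policies can achieve, and do not bound the cost of learning them. The lower bounds use a growing number of labels, and the worlds in Theorem 2 are large and high-dimensional. We do not determine the best top-1 ratio in planar grids or over a fixed set of propositions. The exact ratios for $\kappa>1$ also remain open.

## A. Upper Bound Details

In this appendix, we describe a strategy common to all three upper bounds (Appendix A.1) and then derive each bound from it.

### A.1. Shadowing an Optimal Run

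Fix $k$. The *level* of a nonempty word is that of its last state, and it stays the same until the word is empty. A word of level $j$ factors uniquely as $wv$, where $v$ consists of its level-$j$ states. We call $w$ its *lower part*. An *excursion* lasts from the appearance of a nonempty lower part until that part is emptied.

A *behavior* specifies, for each pair $(x,w)$, how to act from $x$ until $w$ is empty, using fresh randomness. It is *$(\rho,D)$-good* on a set of words if, whenever $w$ is in the set and $V(x,w)<\infty$, its duration $T$ and final location $y$ satisfy
$$\mathbb E[T]\le\rho\,V(x,w),\qquad \mathbb E[d(x,y)]\le D\,V(x,w).$$

Let $\pi^*$ be a deterministic stationary policy on location–word pairs that attains $V$ everywhere. It is $(1,1)$-good, because each step covers distance at most 1.

**The Shadow Strategy.** Suppose a behavior is given for words of level below $j$. From $(x,\sigma)$, with $\sigma$ of level $j$, the agent maintains a *virtual run* of $\pi^*$ from $(x,\sigma)$ by repeating two operations.

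1. If the lower part is empty, it plays the action of $\pi^*$ and copies the real outcome into the virtual run.
2. Otherwise an excursion begins, say the $i$-th, from $(x_i,w_iv_i)$.
   - The agent privately samples the virtual run until $w_i$ is emptied. This takes $\tau_i$ virtual steps and ends at a location $z_i$.
   - It executes the given behavior from $(x_i,w_i)$, ending at a location $y_i$.
   - If all states of $v_i$ are accepting, the excursion is *final* and the word is now empty. Otherwise, the agent walks silently from $y_i$ to $z_i$ in minimum expected time.

Silent walking leaves the word unchanged. Hence the real and virtual runs have the same location and word at the start of every operation.

**Lemma A.1.** *Let the environment be $\kappa$-reversible, and let $\rho,D\ge1$. If the given behavior is $(\rho,D)$-good below level $j$, then the shadow strategy is $(\rho+\kappa D+\kappa,\;D)$-good at level $j$.*

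*Proof.* Let $V=V(x,\sigma)<\infty$. The virtual run has the law of $\pi^*$, so its length $T^*$ has mean $V$.

Condition on everything up to the start of excursion $i$, and let $\bar\tau_i$ be the conditional mean of $\tau_i$. It is almost surely finite. The virtual excursion is one way of emptying $w_i$, so $V(x_i,w_i)\le\bar\tau_i$. The real excursion therefore has conditional mean duration at most $\rho\bar\tau_i$, and $d(x_i,y_i)$ has conditional mean at most $D\bar\tau_i$.

Since $d(y_i,z_i)\le d(x_i,y_i)+\tau_i$, the walk has conditional mean duration at most $\kappa(D+1)\bar\tau_i$. Every virtual step outside an excursion costs one real step. Summing, the expected real time is at most $(\rho+\kappa D+\kappa)V$.

If no excursion is final, the real and virtual runs end at the same location. If excursion $i$ is final, then $d(x,x_i)\le T^*-\tau_i$ and the real run ends at $y_i$. In both cases, the final location $y$ satisfies
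$$d(x,y)\le T^*+\sum_i \mathbf 1[i\text{ is final}]\,\big(d(x_i,y_i)-\tau_i\big).$$
Whether an excursion is final is known when it starts. The sum therefore has mean at most $(D-1)\,\mathbb E\big[\sum_i\mathbf 1[i\text{ is final}]\,\tau_i\big]\le(D-1)V$. Hence $\mathbb E[d(x,y)]\le DV$. ∎

### A.2. Proof of Theorem 1

Let $\rho_1=1$ and $\rho_j=(1+\kappa)\rho_{j-1}+\kappa$, so that $\rho_j=2(1+\kappa)^{j-1}-1$. We show by induction that a $k$-recursively optimal policy is $(\rho_j,\rho_j)$-good on words of level at most $j$. Distance never exceeds duration, so it suffices to bound the duration.

At level 1 the policy is optimal. At level $j>1$, consider the shadow strategy built on the policy's own lower-level behavior. By Lemma A.1, its expected duration is at most $(\rho_{j-1}+\kappa\rho_{j-1}+\kappa)V=\rho_jV$.

The policy and the shadow strategy act identically during excursions, including an initial one. They differ only in their choices at level $j$. By Definition 3.2 and the standard fact, the policy's choices there are optimal from every location and block, even among randomized history-dependent choices. Its expected duration is thus also at most $\rho_jV$. The root has level $m$, which gives the theorem. ∎

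### A.3. Proof of Theorem 3(i)

Take $k=1$, so that levels are heights. Use $\pi^*$ at level 1. At each higher level, use the shadow strategy built on the behavior already defined. By Lemma A.1 with $D=1$, the result is $(1+2\kappa(j-1),\,1)$-good up to level $j$.

The word created by a call to $M$ is determined by $M$ and the label. The behavior until $M$ returns depends only on that word and the location, so the policy is reusable.

Since $\pi^*$ is stationary, and the walk to a given destination can be chosen stationary, each stack entry needs to store only its pending destination $z_i$. ∎

### A.4. Proof of Theorem 4

Discard the locations that are not connected to the start. An *ultrametric* is a metric with $d'(x,z)\le\max\{d'(x,y),d'(y,z)\}$ for all $x,y,z$. Its balls of any given radius partition the space.

Fakcharoenphol et al. (2004) prove the following. For every metric $d$ on $S\ge2$ points, there is a random ultrametric $d'$ with $d'\ge d$ always, and with $\mathbb E[d'(x,y)]\le O(\log S)\,d(x,y)$ for all $x,y$.

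Round the positive values of $d'$ up to powers of two, and cap them at $2^{\lceil\log S\rceil}$. Since $d<S$, these properties are preserved. The values now lie in $R=\{0,1,2,4,\dots,2^{\lceil\log S\rceil}\}$, which will be the set of modes.

Give a step from $x$ to $x'$ the *weight* $\max\{1,d'(x,x')\}$. Let $V'(x,\sigma)$ be the least weight of a run from $x$ that empties $\sigma$. Applying the expectation bound to a time-optimal run, we can fix $d'$ so that
$$V'(x_0,u^0)\le O(\log S)\,V(x_0,u^0).$$

**The Policy.** Suppose a stack entry is created at location $x$, and let $\sigma$ be the prefix of the word that ends with this entry. The entry records the largest $r\in R$ with $r\le V'(x,\sigma)$, and keeps it as its RM state changes. Its *region* is
$$Q=\{z:d'(x,z)\le r\}=\{z:d'(x,z)\le V'(x,\sigma)\}.$$
The mode of a phase is the value recorded by the first entry.

We define the actions by increasing height. For an RM $M$, a radius $r$ and a ball $Q$ of that radius, form a directed graph on the pairs $(z,u)$ with $z\in Q$ and $u$ a state of $M$. An arc is any phase starting at $(z,u)$, followed by the excursion it causes, if any, under the actions already defined. We keep only the arcs that terminate at a location in $Q$. An arc may leave $Q$ on the way, and its length is its duration.

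In mode $r$ at $(z,u)$, the agent considers the graph for the ball of radius $r$ containing $z$. It plays the phase of the first arc of a shortest path to an accepting state, or acts arbitrarily if there is no such path. This is a top-1 policy with $|R|=\lceil\log S\rceil+2$ modes.

**Analysis.** Let $\sigma$ be a newly created word of height $j$ at location $x$, with $V'(x,\sigma)<\infty$. We claim that the policy empties it within $(1+\kappa(j-1))V'(x,\sigma)$ steps, and finishes in the region $Q$ of its last entry. We use induction on $j$.

Take a run of minimum weight. Each of its steps has $d'$-length at most $V'(x,\sigma)$, so the run stays in $Q$. Shadow it as in Appendix A.1.

A virtual excursion of weight $\tau$ from $(x_i,w_i)$ has $V'(x_i,w_i)\le\tau$ and $d'(x_i,z_i)\le\tau$. By induction, the real excursion takes at most $(1+\kappa(j-2))\tau$ steps and has $d'(x_i,y_i)\le\tau$. The ultrametric inequality gives $y_i\in Q$ and $d(y_i,z_i)\le d'(y_i,z_i)\le\tau$. The walk therefore takes at most $\kappa\tau$ steps.

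Each other virtual step has weight at least 1. Hence the shadow run takes at most $(1+\kappa(j-1))V'(x,\sigma)$ steps. This includes the case $j=1$, where there are no excursions.

After its initial excursion, if any, the shadow run is a path in the graph for $Q$, with each walk included in the following phase. The policy performs the same initial excursion and then follows a shortest path in that graph. This proves the claim, and applying it to $(x_0,u^0)$ proves the theorem. ∎

## B. Lower Bound Details

In both constructions, each named vertex has its own nonempty label and all other vertices have the empty label. This needs $O(\log S)$ propositions. A named vertex also denotes the formula satisfied by its label alone. To *wait for* a set of vertices is to have a single outgoing plain edge, labeled by their disjunction.

### B.1. Proof of Theorem 2

Let $n=\lceil h/k\rceil-1\ge1$, $t=2^n$ and $N=t^n$. Let $q$ be the least power of two with
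$$q\ge2^h(hB+h+4)/\varepsilon .$$
Take finite fields $F_0\subset F_1\subset\dots\subset F_n=F$ with $|F_0|=2$, $|F_1|=q$, and $|F_{i+1}|=|F_i|^{N+1}$ for $i\ge1$. They have characteristic 2, so addition and subtraction coincide.

**The Graph.** For $s\in F$, let $\mu(s)=(1,s,\dots,s^{t-1})$, with coordinates indexed from 0. By the Vandermonde determinant, any $t$ distinct vectors of this form are linearly independent.

Let $Y=(F^t)^{\otimes n}$ be the space of arrays over $F$ indexed by $\{0,\dots,t-1\}^n$. For $\theta\in F_1\times\dots\times F_n$, define
$$g_i(\theta)=\mu(\theta_i)\otimes\dots\otimes\mu(\theta_n)\quad(1\le i\le n),\qquad g_{n+1}(\theta)=1 .$$

A *trip* is a triple $e=(y,\alpha,\theta)$ with $y\in Y$, $\alpha\in F\setminus\{0\}$ and $\theta$ as above. Its *target* is $y$, and its *origin* is $x_e=y+\alpha g_1(\theta)\ne y$. Let $G$ be the graph on $Y$ that joins the origin and target of each trip, and let $d_G$ be its distance.

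Each $F_i$ with $i\ge1$ has at least $t$ elements, so the arrays $g_1(\theta)$ span $Y$ over $F$. Thus $G$ is connected. The trip $(x_e,\alpha,\theta)$ reverses $e$. Viewed as arcs, the trips therefore have an Euler circuit, which we fix.

**The Codes.** For $1\le i\le n$, let $C_i$ be the additive group of arrays indexed by $\{0,\dots,t-1\}^i$ that have entries in $F_i$ and vanish wherever some index is 0. Let $C_0=\{0,1\}$. Since $|C_i|\le|F_i|^N$, the choice of fields gives
$$\frac{|C_{i-1}\setminus\{0\}|}{|F_i|}\le\frac1q\qquad(1\le i\le n).\tag{1}$$

For a trip $e=(y,\alpha,\theta)$ and $0\le i\le n$, define
$$A_i(e)=\{\,y+\alpha\,c\otimes g_{i+1}(\theta):c\in C_i\,\}.$$
Every $A_i(e)$ contains $y$, and $A_0(e)=\{y,x_e\}$. The first lemma shows that the wrong points of the last set are far from the target.

**Lemma B.1.** *If $z\in A_n(e)\setminus\{y\}$, then $d_G(z,y)\ge2^n$.*

*Proof.* The array $c=z+y$ is nonzero and vanishes wherever some index is 0. Suppose $d_G(z,y)<2^n=t$. Summing along a shortest path and collecting terms gives
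$$c=\sum_{\eta\in\Theta}a_\eta\,g_1(\eta),\qquad a_\eta\in F\setminus\{0\},\quad 0<|\Theta|<t .$$

Fix $i$, and restrict this equation to the entries whose $i$-th index is 0. Since $\mu(s)_0=1$, we obtain
$$0=\sum_{\eta\in\Theta}a_\eta\bigotimes_{l\ne i}\mu(\eta_l).$$
In each position $l$, fewer than $t$ distinct vectors $\mu(\eta_l)$ occur, so they are linearly independent. The distinct tensor products in the sum are then independent too, and each must occur at least twice in order to cancel. Hence, for every $\eta\in\Theta$ and every $i$, some element of $\Theta$ differs from $\eta$ in coordinate $i$ only.

A nonempty set of $n$-tuples with this property has at least $2^n$ elements. Indeed, its last coordinate takes at least two values, and the tuples with any one of these values inherit the property in the first $n-1$ coordinates. This contradicts $|\Theta|<2^n$. ∎

The second lemma shows that a wrong point of $A_{i-1}(e)$, together with the set $A_i(e)$, does not reveal the target.

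**Lemma B.2.** *Fix $i\in[n]$ and $c\in C_{i-1}\setminus\{0\}$. For each $z\in Y$ and $A\subseteq Y$, let $\pi(\cdot\mid z,A)$ be any distribution on $Y$. For a uniformly random trip $e=(y,\alpha,\theta)$,*
$$\mathbb E_e\Big[\pi\big(y\mid y+\alpha\,c\otimes g_i(\theta),\,A_i(e)\big)\Big]\le\frac1{|F_i|}.$$

*Proof.* Fix $\alpha$ and all coordinates of $\theta$ except $\theta_i$. Write $g=g_{i+1}(\theta)$, which is now fixed, and let
$$z=y+\alpha\,c\otimes\mu(\theta_i)\otimes g .$$
Since $y$ is uniform and independent of $\theta_i$, the pair $(z,\theta_i)$ is uniform on $Y\times F_i$. Fix $z$ as well.

The vector $\mu(\theta_i)+\mu(0)$ has entries in $F_i$, and its coordinate 0 vanishes. Therefore $c\otimes(\mu(\theta_i)+\mu(0))\in C_i$. As $C_i$ is a group,
$$A_i(e)=\{\,z+\alpha\,(c\otimes\mu(0)+c')\otimes g:c'\in C_i\,\},$$
which does not depend on $\theta_i$.

In contrast, the targets $y=z+\alpha\,c\otimes\mu(\theta_i)\otimes g$ are distinct for distinct $\theta_i$, because $\alpha$, $c$ and $g$ are nonzero and $\mu$ is injective. We are thus averaging the probabilities that one distribution assigns to $|F_i|$ distinct points. ∎

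**The Instance.** Replace each edge of $G$ by a path of length $q$. For each trip $e$, attach a new leaf $\mathrm{tag}(e)$ to $x_e$. The named vertices are the tags and the elements of $Y$. The agent starts at the first origin of the Euler circuit.

The HRM has machines $M_1,\dots,M_n$ and a root. Machine $M_i$ has one state $u_{i,A}$ for each *set* $A$ of the form $A_i(e)$, so trips with the same set share this state. In $u_{i,A}$, it waits for $A$ and then accepts. The other edges are as follows.

- For each trip $e$, $M_1$ moves on $\mathrm{tag}(e)$ from its initial state to a state $u_e$. There it waits for $x_e$ and moves to $u_{1,A_1(e)}$.
- For $i\ge2$ and each trip $e$, the initial state of $M_i$ calls $M_{i-1}$ with context $\mathrm{tag}(e)$ and return state $u_{i,A_i(e)}$. Contexts with the same return state are joined by disjunction.
- The root goes through the trips in the order of the Euler circuit. For trip $e$, it calls $M_n$ with context $\mathrm{tag}(e)$ and then waits for the target of $e$.

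Finally, a *wrapper* is a two-state RM whose only edge is a call, with context $\top$, from its initial to its accepting state. For each $i$, route all calls to $M_i$ through one chain of $k-1$ wrappers. The root then has height $1+nk\le h$. Lengthen the chain above $M_n$ to make the height exactly $h$.

The HRM is deterministic because distinct tags are mutually exclusive. Whenever the current state is $u_{i,A}$, the next $k-1$ states of the word belong to the wrappers above $M_i$ and do not depend on the trip.

There are at most $|F|^{N+n+1}$ trips, where $|F|=q^{(N+1)^{n-1}}$ and $N=2^{n^2}$. Since $q\le(2B/\varepsilon)^{O(h)}$,
$$S\le2q\,|F|^{N+n+1}\le(2B/\varepsilon)^{2^{O(h^3)}} .$$

**The Optimal Time.** Trip $e$ requires using, in order, $\mathrm{tag}(e)$, the origin, a vertex of each of $A_1(e),\dots,A_n(e)$, and the target. Starting at the origin, the first two uses take four steps including the moves. The agent can then walk to the target and use it $n+1$ times. That target is the next origin, so the optimal time is at most $q+h+4$ per trip.

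**The Time of a Top-$k$ Policy.** Fix a top-$k$ policy with $B$ modes. We may assume that it finishes almost surely, since otherwise its ratio is infinite. During trip $e=(y,\alpha,\theta)$, let $y_0=x_e$, and let $y_i\in A_i(e)$ be the vertex whose use ends the phase in state $u_{i,A_i(e)}$.

That phase starts just after the agent has used $y_{i-1}$. By Definition 3.1, the law of $y_i$ given the past and the mode $b$ has the form $\pi_{i,b}(\cdot\mid y_{i-1},A_i(e))$, where $\pi_{i,b}$ is the same for all trips. Define $\pi_{i,b}$ arbitrarily on arguments that never occur.

Since $y_0\ne y$, the event $y_n=y$ requires some $i$ with $y_{i-1}\ne y$ and $y_i=y$. For this $i$, we have $y_{i-1}=y+\alpha\,c\otimes g_i(\theta)$ with $c\in C_{i-1}\setminus\{0\}$. A union bound over $i$, $c$ and the mode gives
$$\Pr[y_n=y\text{ on trip }e]\le\sum_{i=1}^n\ \sum_{c\in C_{i-1}\setminus\{0\}}\ \sum_{b=1}^B\pi_{i,b}\big(y\mid y+\alpha\,c\otimes g_i(\theta),\,A_i(e)\big).$$
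This holds however the modes are selected. By Lemma B.2 and (1), the average of the right-hand side over all trips is at most $nB/q$.

If $y_n\ne y$, Lemma B.1 gives $d_G(y_n,y)\ge2^n$, and hence $d_G(x_e,y_n)\ge2^n-1$. The agent visits $x_e$, $y_n$ and $y$ in this order, so the trip takes at least $q(2^{n+1}-1)$ steps. Every trip occurs exactly once. The ratio is therefore at least
$$(2^{n+1}-1)\Big(1-\frac{nB}q\Big)\frac q{q+h+4}\ \ge\ (2^{n+1}-1)\Big(1-\frac{nB+h+4}q\Big)\ \ge\ 2^{n+1}-1-\varepsilon .$$
Since $n+1=\lceil h/k\rceil$, the theorem follows. ∎

### B.2. Proof of Theorem 3(ii)

Let $n=h-1$, and let $K$ and $\ell$ be large integers. Take a complete bipartite graph in which each side is a copy of the set of strings $[K]^n$. These are the named vertices. Replace each edge by a path of length $\ell$. We write $y[1..i]$ for the first $i$ letters of the name of $y$.

For each named vertex $x$ and each string $s$ of length less than $n$, define an RM $M_{x,s}$ of height $|s|+1$.

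- If $s$ is empty, it waits for $x$ and then for any vertex on the other side.
- Otherwise, it calls $M_{x,s'}$, where $s'$ is $s$ without its last letter. It then waits for any vertex on the other side whose name starts with $s$.

The root follows an Euler circuit through all ordered pairs $(x,y)$ of vertices on opposite sides. For each pair, it calls $M_{x,y[1..n-1]}$ and then waits for $y$. All contexts are $\top$, and the root has height $h$. The agent starts at the first vertex of the circuit.

Using $x$, walking to $y$ and using it $h$ times takes $\ell+h+1$ steps per pair. This bounds the optimal time.

Now fix a reusable policy, which we may again assume finishes almost surely. For the pair $(x,y)$ and $i\in[n]$, let $y_i$ be the vertex at which $M_{x,y[1..i-1]}$ returns, and let $y_{n+1}=y$. All of these RMs are called by the step that uses $x$. By Definition 3.3, the law of $y_i$ therefore depends only on $x$ and $y[1..i-1]$.

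The name of $y_{i+1}$ starts with $y[1..i]$. Thus $y_{i+1}=y_i$ requires $y_i$ and $y$ to have the same $i$-th letter. Averaged over $y$, this has probability $1/K$.

The agent needs $\ell$ steps to reach $y_1$, and distinct vertices on one side are at distance $2\ell$. The ratio is therefore at least
$$\frac{\ell\,\big(1+2(h-1)(1-1/K)\big)}{\ell+h+1},$$
which exceeds $2h-1-\varepsilon$ for large enough $K$ and $\ell$. ∎
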